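# Turing's Estimator Without the Lindeberg Condition: Coverage at Almost Every Sample Size and Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that letters are drawn independently from an unknown distribution on a countable alphabet, and that we want a confidence interval (CI) for the total probability of the letters seen exactly $r$ times. The usual CI rests on the asymptotic normality of Turing's estimator, which requires both a large variance and a Lindeberg condition. In practice only the variance is checked. We determine how often this can mislead. For every distribution, the coverage error incurred while the scaled standard deviation exceeds $V$ averages $O(1/V)$ over any range of sample sizes $[m,2m)$. At a given sample size $n$, only $O(\log\log n/\log V)$ orders $r$ are exceptional. Both rates are sharp. For a fixed distribution, a diverging variance therefore suffices for asymptotic normality along a set of sample sizes of density one. Furthermore, if the sample size is slightly randomized, then a correction of order $1/n$ makes the normal CI valid in finite samples for every distribution.

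**Keywords:** Turing's estimator, missing mass, confidence intervals, Lindeberg condition, Berry–Esseen bound

## 1 Introduction

When categorical data come from a large alphabet, much of the probability may lie on letters that have been seen rarely or never. The total probability of the letters seen exactly $r$ times is called the $r$th occupancy probability, and for $r=0$ it is called the missing mass. It is usually estimated by Turing's estimator, and the usual confidence interval (CI) comes from a normal approximation.

Chang, Grabchak, and Zhang (2025) plotted the coverage of this CI against the sample size for several distributions. They proposed a Heuristic CI, which trusts the normal approximation whenever the estimated standard deviation passes a threshold, and they found that it performs well. In an application to authorship, they also used the normal CI at many orders $r$ at once. Existing theory does not justify either practice, because it requires a Lindeberg condition that a large variance does not imply. This raises a question: if only the variance is checked, how much of such a plot, across sample sizes or across orders, can be wrong?

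Our answer has four parts. First, we prove a Berry–Esseen bound for the studentized estimator that is uniform in the distribution, the sample size, and the order. Second, we show that the Lindeberg term in this bound can be large only at a small fraction of sample sizes. Third, we show that it can be large only at very few orders. Examples show that both rates are sharp. Fourth, we use the averaging over sample sizes to construct a CI that has guaranteed coverage and keeps the normal quantile as its leading constant.

Section 2 reviews earlier work, and Section 3 introduces the notation and the Berry–Esseen bound. Section 4 answers the question above, and Section 5 presents the CI with guaranteed coverage. Section 6 contains a discussion. Appendix A lists the known results that we use, and Appendix B gives the proofs.

## 2 Literature Review

Turing's estimator appeared in Good (1953). Its asymptotic normality for $r=0$ was established by Esty (1983). Zhang and Zhang (2009) proved that, if the expected proportion of singletons stays away from one, then asymptotic normality holds if and only if the variance diverges and a Lindeberg condition holds. Their Example 3 shows, for distributions that change with the sample size, that the Lindeberg condition is not redundant. Higher orders were studied by Zhang (2013), and necessary and sufficient conditions were given by Chang and Grabchak (2023). The Lindeberg condition is known to be automatic when the standard deviation grows faster than $\log n$. We have not found earlier work on how often it can fail below this rate.

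The occupancy counts are simpler, because their summands are bounded. Barbour and Gnedin (2009) showed that diverging variances suffice for their normal approximation. Rates for occupancy statistics are given in Quine and Robinson (1982), Hwang and Janson (2008), and Mirakhmedov, Jammalamadaka, and Mohamed (2014), and rates for diversity indices in Yu and Miao (2026). Our Berry–Esseen bound uses the classical method of conditioned characteristic functions, due to Bartlett (1938) and Holst (1979). The additional work lies in studentization and in uniformity over all distributions and orders.

Finite-sample CIs have mainly come from concentration inequalities; see McAllester and Schapire (2000), Ben-Hamou, Boucheron, and Ohannessian (2017), and Favaro and Naulet (2024). The intervals of this type examined by Chang, Grabchak, and Zhang (2025) were much wider than the asymptotic ones. Lladser, Gouet, and Reeder (2011) obtain exact intervals for the missing mass from a sequential scheme that uses further observations. Section 5 also uses a random sample size, but the size is independent of the data and the interval remains centered at Turing's estimator.

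## 3 Normal Approximation for Occupancy Probabilities

Let $\mathcal P=\{p_\ell:\ell\in\mathcal A\}$ be a distribution on a countable alphabet, and let $X_1,X_2,\dots$ be independent draws from it. Write $y_{\ell,n}$ for the number of occurrences of $\ell$ among the first $n$ draws. Throughout, $0\le r<n$ and **$k=r+1$**. The occupancy counts, the occupancy probability, and Turing's estimator are
$$
N_{j,n}=\sum_\ell 1_{[y_{\ell,n}=j]},\qquad \pi_{r,n}=\sum_\ell p_\ell1_{[y_{\ell,n}=r]},\qquad T_{r,n}=\frac{kN_{k,n}}n .
$$
Let $q_j(x)=e^{-x}x^j/j!$, and let $\mu_j(u)=\sum_\ell q_j(up_\ell)$ for $j\ge1$ and real $u>0$. The usual asymptotic variance of $n(T_{r,n}-\pi_{r,n})$ and its estimator are
$$
s_{r,n}^2=k^2\mu_k(n)+k(k+1)\mu_{k+1}(n),\qquad \hat s_{r,n}^2=k^2N_{k,n}+k(k+1)N_{k+1,n}.
$$
Let $\Phi$ be the standard normal distribution function and let $z=\Phi^{-1}(1-\alpha/2)$. The **Normal CI** is $T_{r,n}\pm z\hat s_{r,n}/n$. The **Heuristic CI** equals the Normal CI when $\hat s_{r,n}$ reaches a chosen threshold, and it is a Poisson interval otherwise.

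For fixed $r$, Chang and Grabchak (2023) show that
$$
\frac n{\hat s_{r,n}}(T_{r,n}-\pi_{r,n})\xrightarrow{d}N(0,1) \tag{1}
$$
if $s_{r,n}\to\infty$, $s_{r,n}^2/n\to0$, and
$$
s_{r,n}^{-2}\sum_\ell q_{k+1}(np_\ell)1_{[np_\ell\ge\epsilon s_{r,n}]}\to0\quad\text{for every }\epsilon>0. \tag{2}
$$

Uniform results require a variance that accounts for the sample size being fixed. After scaling by $k$, this variance and its estimator are
$$
v_{r,n}^2=\mu_k(n)\Big(1-\frac{\mu_k(n)}n\Big)+\frac{k+1}k\mu_{k+1}(n),\qquad
\hat v_{r,n}^2=N_{k,n}\Big(1-\frac{N_{k,n}}n\Big)+\frac{k+1}kN_{k+1,n}.
$$
We call $T_{r,n}\pm zk\hat v_{r,n}/n$ the **Esty CI**, since for $r=0$ it is the interval of Esty (1983). It is contained in the Normal CI, so lower bounds on its coverage apply to both. Define
$$
W_{r,n}=\frac nk(T_{r,n}-\pi_{r,n}),\qquad Z_{r,n}=\frac{W_{r,n}}{\hat v_{r,n}},\qquad \Delta_{r,n}=\sup_{x\in\mathbb R}|\mathrm P(Z_{r,n}\le x)-\Phi(x)|.
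$$
Here and in (1), a ratio with denominator zero is set to $\infty$. The coverage of the Esty CI is then within $3\Delta_{r,n}$ of $1-\alpha$, for every $\alpha$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

**Proposition 1.** *For every $\mathcal P$, $n$, and $r$, we have $\Delta_{r,n}\le CL_{r,n}$, where*
$$
L_{r,n}=\frac1{v_{r,n}}+\frac1{v_{r,n}^2}\sum_\ell q_{k+1}(np_\ell)\min\Big\{1,\frac{np_\ell}{kv_{r,n}}\Big\}.
$$

The second term is a quantitative form of (2). The bound needs no restriction on $s_{r,n}^2/n$ or on the proportion of singletons, and $r$ may grow with $n$.

For example, take the uniform distribution on $\lfloor n^\delta\rfloor$ letters. If $\delta=1$ and $r$ is fixed, then $\Delta_{r,n}=O(n^{-1/2})$. If $r=0$ and $1<\delta<2$, then $\Delta_{0,n}=O(n^{\delta/2-1})$. The first case with $r\ge1$ and the second case both lie outside the conditions collected in Chang, Grabchak, and Zhang (2025).

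## 4 How Often Can the Normal CI Fail?

### Sample Sizes

Our main result bounds the area between the coverage curve and the nominal level, over the part of the curve where the standard deviation is large.

**Proposition 2.** *For every $\mathcal P$, all integers $m>r\ge0$, and every $V>0$, the following hold.*

*1. We have*
$$
\frac1m\sum_{n=m}^{2m-1}\Delta_{r,n}1_{[v_{r,n}\ge V]}\le\frac CV .
$$

*2. With a constant $C_\alpha$ depending only on $\alpha$,*
$$
\frac1m\sum_{n=m}^{2m-1}\mathrm P\big(\hat s_{r,n}\ge kV\text{ and the Normal CI misses }\pi_{r,n}\big)\le\alpha+\frac{C_\alpha}V .
$$

The rate $1/V$ is the one that would hold if the summands were bounded. The second part justifies, on average over sample sizes, the rule by which the Heuristic CI selects the Normal CI.

The mechanism is simple. The Lindeberg condition fails only when much of the variance comes from letters with very large $np_\ell$. The contribution of these letters decays like $e^{-np_\ell}$, so the variance is then collapsing. Since the variance can grow only polynomially in $n$, it cannot be collapsing for much of the time.

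### Fixed Distributions

We say that a limit holds *for almost all $n$* if it holds along a set of integers of natural density one.

**Proposition 3.** *Fix $\mathcal P$ and $r$.*

*1. The limit (1) holds for almost all $n$ if and only if $s_{r,n}\to\infty$ for almost all $n$.*

*2. If $s_{r,n}\to\infty$, then, with probability one,*
$$
\lim_{m\to\infty}\frac1{\log m}\sum_{n=r+1}^m\frac1n\,1_{[\,|T_{r,n}-\pi_{r,n}|\le z\hat s_{r,n}/n\,]}=1-\alpha .
$$

Thus the known sufficient condition $s_{r,n}/\log n\to\infty$ can be weakened to $s_{r,n}\to\infty$, at the price of a set of density zero. The second part concerns a single growing sample. On a logarithmic scale, the Normal CI covers its moving target for exactly the nominal fraction of the time.

### Orders

We next fix the sample size and vary $r$, as is done in authorship attribution.

**Proposition 4.** *There is an absolute constant $C$ such that, for every $\mathcal P$, $n\ge16$, and $V\ge2$,*
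$$
\#\big\{r<n:\ v_{r,n}\ge V\text{ and }\Delta_{r,n}>Cv_{r,n}^{-1/2}\big\}\le C\,\frac{\log\log n}{\log V}.
$$

### Examples of Failure

Say that a nominal $95\%$ CI *fails* if its coverage is below $0.9$. Failure of the Normal CI implies that $\Delta_{r,n}\ge1/60$.

**Proposition 5.** *Let $V\ge2$.*

*1. For each $r$ and all large $m$, there is a distribution for which at least $cm/(kV)$ sample sizes $n\in[m,2m)$ have $v_{r,n}\ge V$ and a failing Normal CI.*

*2. For all large $n$, there is a distribution for which at least $c\log\log n/\log V$ orders $r$ have $v_{r,n}\ge V$ and a failing Normal CI.*

*3. For each $r$, there is a fixed distribution with $s_{r,n}\to\infty$ for which the Normal CI fails at infinitely many $n$. For this distribution, so does the Heuristic CI with any fixed threshold.*

Hence the rate in the first part of Proposition 2 is sharp for each $r$, and the rate in Proposition 4 is sharp. The exceptional set in Proposition 3 cannot be removed.

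## 5 A CI with Guaranteed Coverage

Since bad sample sizes are rare, one can avoid them by choosing the size at random. Fix a minimum size $m$ and a number $\kappa\ge1$. Let $U$ be uniform on $(0,1)$ and independent of the data, and draw
$$
\nu=\lfloor mU^{-1/\kappa}\rfloor
$$
observations. For $\kappa>1$, the expected number of extra observations is at most $m/(\kappa-1)$. The target is $\pi_{r,\nu}$, the occupancy probability of the sample actually drawn.

**Proposition 6.** *1. For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that, for every $\mathcal P$, all $m>r\ge0$, and all $\kappa\ge1$,*
$$
\mathrm P\Big(|T_{r,\nu}-\pi_{r,\nu}|\le\frac{zk\hat v_{r,\nu}+C_\alpha(k+\kappa)}\nu\Big)\ge1-\alpha. \tag{3}
$$

*2. Let $\alpha=0.05$. If $\kappa/k$ exceeds an absolute constant and $m$ is large enough, then (3) is false for some $\mathcal P$ when $C_\alpha(k+\kappa)$ is replaced by $\kappa/400$.*

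There is no error term in (3) and no assumption on the variance. In particular, it applies to the geometric and the fixed uniform distributions. For fixed $\kappa$, the ratio of its width to that of the Esty CI tends to one whenever $\hat v_{r,\nu}\to\infty$, however slowly. The second part shows that the linear dependence on $\kappa$ is necessary.

## 6 Discussion

The Lindeberg condition is needed for asymptotic normality at every sample size. We have shown that it is not needed at almost every sample size or at almost every order, and we have found the size of both exceptional sets up to constant factors (for fixed $r$ in the first case). This helps to explain why a rule that looks only at the variance does well in simulations, although no threshold makes that rule valid everywhere.

The failures in Proposition 5 have a familiar form. The occupancy probability is close to a multiple of a Poisson variable with a small mean, and the Normal CI amounts to a normal approximation for that variable. The same effect causes the dips in the coverage of Wilson's binomial interval (Brown, Cai, and DasGupta, 2001).

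Our results have two limitations. We have not computed the constants, so Proposition 6 gives the form and order of the correction but not a value for practical use. We also give no guarantee for the Poisson branch of the Heuristic CI.

## Appendix A: Known Results

Fix $n$, and write $\lambda_\ell=np_\ell$ and $y_\ell=y_{\ell,n}$. Let $Y_\ell$ be independent Poisson variables with means $\lambda_\ell$, and let $Y=\sum_\ell Y_\ell$. Then $(y_\ell)$ has the law of $(Y_\ell)$ given $Y=n$.

**(A1)** Stirling's formula gives $q_j(x)\le C/\sqrt{\max\{1,j,x\}}$ and $q_n(n)\ge c/\sqrt n$. Chernoff's bound gives $\sum_{j\le k+1}q_j(\lambda)\le e^{-\lambda/2}$ for $\lambda\ge100k$.

**(A2)** Let $\mathcal B\subset\mathcal A$ have total probability $p(\mathcal B)$. At a point whose coordinates sum to $j\le n$, the density of $(y_\ell)_{\ell\in\mathcal B}$ with respect to $(Y_\ell)_{\ell\in\mathcal B}$ is $q_{n-j}(n-np(\mathcal B))/q_n(n)$. By (A1), this is at most $C$ if $p(\mathcal B)\le3/4$ or if $j\le n/2$.

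**(A3)** The total variation distance between these two vectors is at most $p(\mathcal B)$. For fixed $\mathcal P$ and $k$, the distance between $(N_{k,n},N_{k+1,n})$ and its Poisson version tends to zero. See equation (2.6) and Proposition 2.2 in Barbour and Gnedin (2009).

**(A4)** If $G$ has characteristic function $\chi$, then Esseen's inequality (Feller, 1971, Section XVI.3) states that, for all $\tau,t_0>0$,
$$
\sup_x|\mathrm P(G\le x)-\Phi(x/\tau)|\le C\int_0^{t_0}|\chi(t)-e^{-\tau^2t^2/2}|\frac{\mathrm dt}t+\frac C{\tau t_0}.
$$

**(A5)** Let $F$ be a square-integrable symmetric function of independent and identically distributed variables. Resampling $j$ of the variables changes $F$ in mean square by at most $j$ times as much as resampling one. This is the inequality of Efron and Stein (1981), applied conditionally on the other variables.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

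We suppress the subscripts $r,n$ and write $\mu_j=\mu_j(n)$. We also drop $\ell$ when discussing a single letter. Since $\Delta\le1$, we may assume that $L$ is below a small absolute constant, so that $v\ge1/L$ is large. The identity $j\mu_j=\sum_\ell\lambda_\ell q_{j-1}(\lambda_\ell)$ and (A1) give
$$
kv^2\le k\mu_k+(k+1)\mu_{k+1}\le n\min\{1,C/\sqrt k\}.
$$
Therefore
$$
v^2\le n/k\qquad\text{and}\qquad n/k\ge cn^{1/3}. \tag{4}
$$

To allow for studentization, we treat a family of perturbations of $W$. For $|a|+|b|\le1/10$, let
$$
f_\ell(j)=(1+a)1_{[j=k]}+b1_{[j=k+1]}-\frac{\lambda_\ell}k1_{[j=k-1,\ \lambda_\ell\le kv]}.
$$
When no argument is shown, a function with subscript $\ell$ is evaluated at $Y_\ell$. Set
$$
S=\sum_\ell f_\ell,\qquad\gamma=\frac{\mathrm{Cov}(S,Y)}n,\qquad g_\ell(j)=f_\ell(j)-\mathrm Ef_\ell-\gamma(j-\lambda_\ell),\qquad\tau^2=\sum_\ell\mathrm Eg_\ell^2 .
$$
The choice of $\gamma$ makes $\sum g_\ell$ uncorrelated with $Y$. With $\bar N_j=N_j-\mu_j$, we have
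$$
G_{a,b}:=\sum_\ell g_\ell(y_\ell)=W+a\bar N_k+b\bar N_{k+1}+R-\bar R, \tag{5}
$$
where $R=\sum_{\lambda_\ell>kv}(\lambda_\ell/k)1_{[y_\ell=k-1]}$ and $\bar R$ is the mean of its Poisson version. Put
$$
\rho=\sum_{\lambda_\ell>kv}(\lambda_\ell/k)^2q_{k-1}(\lambda_\ell)=\frac{k+1}k\sum_{\lambda_\ell>kv}q_{k+1}(\lambda_\ell)\le2v^2L.
$$
Using (A2) for the second bound, we obtain
$$
\bar R\le\rho/v\le2vL,\qquad\mathrm P(R\ne0)\le C\rho/v^2\le CL. \tag{6}
$$
Call a letter *heavy* if $\lambda_\ell>100k$ and *light* otherwise. Let $H=\sum_{\rm heavy}\lambda_\ell$.

**Lemma 1.** *1. We have $|\tau-v|\le2v(|a|+|b|)+10vL$. In particular, $v/2\le\tau\le2v$.*

*2. We have $|\gamma|\le C/\sqrt k$ and $\gamma^2H\le Cv^2$.*

*3. We have $\sum_{\rm light}\mathrm E|g_\ell|^3+\sum_{\rm heavy}\mathrm E|f_\ell|^3\le Cv^3L$.*

*Proof.* In this proof, all statistics are computed from $(Y_\ell)$. Consider the positive semidefinite form
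$$
\langle F,F'\rangle=\mathrm{Cov}(F,F')-\mathrm{Cov}(F,Y)\,\mathrm{Cov}(F',Y)/n
$$
and its seminorm, so that $\tau=\|S\|$. Direct calculation gives $\mathrm{Var}\,W=\mu_k+\frac{k+1}k\mu_{k+1}$ and $\mathrm{Cov}(W,Y)=\mu_k$. Hence $\|W\|=v$. The variances of $N_{k+1}$ and $N_k-W$ are at most $\frac{k+1}k\mu_{k+1}$, so $\|N_{k+1}\|\le v$ and $\|N_k\|\le2v$. Next,
$$
\|R\|^2\le\rho,\qquad\mathrm{Cov}(W,R)=-\rho,\qquad|\mathrm{Cov}(R,Y)|\le k\rho .
$$
Since $k\mu_k\le n$, it follows that $\big|\|W+R\|^2-v^2\big|\le5\rho$. The triangle inequality now gives the first part.

For the second part, note that
$$
\gamma^2n\le\mathrm{Var}\,S\le C(\mu_k+\mu_{k+1})\le Cn/k. \tag{7}
$$
If $\mu_k\le n/2$, then $\mu_k+\mu_{k+1}\le2v^2$ and so $\gamma^2n\le Cv^2$. Otherwise $k=1$, and $2v^2\ge n-\mu_1=\sum\lambda_\ell(1-e^{-\lambda_\ell})\ge H/2$. The second part follows in both cases.

A heavy letter has $q_k(\lambda)\le q_{k+1}(\lambda)$. Thus
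$$
\sum_{\rm heavy}\mathrm E|f_\ell|^3\le C\mu_{k+1}+2\sum_{\lambda_\ell\le kv}\frac{\lambda_\ell}kq_{k+1}(\lambda_\ell)\le Cv^3L.
$$
A light letter has $|f_\ell|\le100$ and
$$
\mathrm E|Y_\ell-\lambda_\ell|^3\le C\lambda_\ell\sqrt k. \tag{8}
$$
If $\mu_k\le n/2$, this gives $\sum_{\rm light}\mathrm E|g_\ell|^3\le C\,\mathrm{Var}\,S+C|\gamma|^3n\sqrt k\le Cv^2$.

In the remaining case $k=1$. For a light letter, $|g(j)|\le C$ when $j\le4$, and $g$ is affine for $j\ge3$. Hence $|g(j)|\le2j\max\{|g(3)|,|g(4)|\}$ for $j\ge5$. Also $\sum_{j\ge5}j^3q_j(\lambda)\le C\min\{q_3(\lambda),q_4(\lambda)\}$ for $\lambda\le100$. Therefore $\mathrm E|g|^3\le C\mathrm Eg^2$, and the sum over light letters is again at most $Cv^2\le Cv^3L$. ∎

**Lemma 2.** *We have $\mathrm EG_{a,b}^2\le Cv^2$. Without any assumption on $L$, we have $\mathrm EW^2\le C(v^2+1)$.*

*Proof.* Divide the letters with $p_\ell\le1/2$ into at most five groups, each of probability at most $3/4$. This can be done by closing a group once its probability reaches $1/4$. By (A2), the sum of $g_\ell(y_\ell)$ over each group has second moment at most $C\tau^2$.

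Suppose that some letter has $p_\ell>1/2$. Then $\mu_k\le0.9n$, so (7) gives $\gamma^2\mathrm{Var}\,y_\ell\le Cv^2$. Also $|\mathrm Ef_\ell|\le C$. Finally $\mathrm Ef_\ell(y_\ell)^2\le C$, because $\mathrm P(y_\ell<k)\le e^{-\lambda_\ell/8}$ when $\lambda_\ell\ge2k$.

Hence $\mathrm EG_{a,b}^2\le C(\tau^2+v^2+1)$, which proves the first claim. For the second, repeat the argument with $a=b=0$ and without the truncation in $f_\ell$. In that case the sum is $W$ and $\tau=v$, whatever the size of $L$. ∎

We now turn to characteristic functions. For real $t$ and $|\theta|\le\pi$, put $\omega=\theta-\gamma t$ and $Q=v|t|+\sqrt n|\theta|$. Define
$$
\xi_\ell=tg_\ell+\theta(Y_\ell-\lambda_\ell)=t(f_\ell-\mathrm Ef_\ell)+\omega(Y_\ell-\lambda_\ell),
$$
and let $\phi_\ell=\mathrm Ee^{i\xi_\ell}$ and $\Psi(t,\theta)=\prod_\ell\phi_\ell$. Note that $\sum\mathrm E\xi_\ell^2=\tau^2t^2+n\theta^2$. Fourier inversion gives Bartlett's formula,
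$$
\chi(t):=\mathrm Ee^{itG_{a,b}}=\frac1{2\pi q_n(n)}\int_{-\pi}^\pi\Psi(t,\theta)\,\mathrm d\theta. \tag{9}
$$

**Lemma 3.** *There is an absolute $c_1>0$ such that, for $v|t|\le c_1/L$,*
$$
|\Psi(t,\theta)|\le\exp\big(-cv^2t^2-cn\min\{\theta^2,1/k\}\big).
$$

*Proof.* A star denotes the difference between a function of $Y_\ell$ and the same function of an independent copy. We use
$$
-2\log|\phi_\ell|\ge1-|\phi_\ell|^2=\mathrm E(1-\cos\xi_\ell^*)
$$
and the elementary inequality
$$
1-\cos(x+y)\ge\tfrac12(1-\cos x)-\tfrac12y^2. \tag{10}
$$

We first show that a heavy letter satisfies
$$
|\phi_\ell|\le e^{-x/8},\qquad\text{where }x=\lambda(1-\cos\omega). \tag{11}
$$
By periodicity we may take $|\omega|\le\pi$, so that $\omega^2\le5x/\lambda$. Recall that $f_\ell$ vanishes above $k+1$. If $x\le1$, then (A1) gives
$$
1-|\phi_\ell|^2\ge1-e^{-2x}-\omega^2\mathrm E\big[(Y_\ell^*)^21_{[Y_\ell\le k+1]}\big]\ge0.8x-15x\lambda e^{-\lambda/2}\ge x/2 .
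$$
If $1<x\le2\lambda$, then $|\phi_\ell|\le e^{-x}+2e^{-\lambda/2}\le e^{-x/8}$. This proves (11).

By (10) and (11), a heavy letter has $-16\log|\phi_\ell|\ge\lambda(1-\cos\theta)-\lambda\gamma^2t^2$. By (10), a light letter has
$$
-2\log|\phi_\ell|\ge\tfrac12\big(1-e^{-2\lambda(1-\cos\theta)}\big)-t^2\mathrm Eg_\ell^2\ge c\lambda\min\{\theta^2,1/k\}-t^2\mathrm Eg_\ell^2 .
$$
Summing and using Lemma 1, we get
$$
-\log|\Psi|\ge cn\min\{\theta^2,1/k\}-Cv^2t^2.
$$
This proves the lemma when $n\min\{\theta^2,1/k\}\ge C_1v^2t^2$, for a large absolute $C_1$.

Suppose that the reverse inequality holds. We have $|t|\le c_1$ and $v^2\le n/k$. For small $c_1$, it follows that $n\theta^2\le C_1v^2t^2$ and $|\omega|\le\pi$. For a light letter, Taylor's formula gives
$$
-2\log|\phi_\ell|\ge\mathrm E\xi_\ell^2-2\mathrm E|\xi_\ell|^3.
$$
For a heavy letter, (10) and Taylor's formula give
$$
-2\log|\phi_\ell|\ge\tfrac12t^2\mathrm{Var}f_\ell-C|t|^3\mathrm E|f_\ell|^3-\lambda\omega^2,
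$$
while (11) gives $-\log|\phi_\ell|\ge c\lambda\omega^2$. A weighted average of these two bounds yields $-\log|\phi_\ell|\ge c\mathrm E\xi_\ell^2-C|t|^3\mathrm E|f_\ell|^3$.

Now sum over all letters, using Lemma 1, (8), and $\sqrt{k/n}\le L$. We obtain $-\log|\Psi|\ge cQ^2-CLQ^3$. Since $LQ\le(1+\sqrt{C_1})c_1$, the lemma follows for small $c_1$. ∎

**Lemma 4.** *There is an absolute $c_2>0$ such that, for $Q\le c_2L^{-1/3}$,*
$$
|\Psi(t,\theta)-e^{-\tau^2t^2/2}\Psi(0,\theta)|\le CLv|t|e^{-cQ^2}.
$$

*Proof.* Derivatives are taken with respect to the scaled variables $vt$ and $\sqrt n\theta$. We show that all third derivatives of $\sum_\ell\log\phi_\ell$ are bounded by $CL$ in the given region.

For a light letter, let $\beta_\ell=\mathrm E(|g_\ell|/v+|Y_\ell-\lambda_\ell|/\sqrt n)^3$. These quantities sum to at most $CL$, by Lemma 1 and (8). For small $c_2$ we have $|\phi_\ell-1|\le Q\beta_\ell^{1/3}\le1/2$. The derivatives of $\phi_\ell$ of order $d\le3$ are bounded by $\beta_\ell^{d/3}$. Hence the third derivatives of $\log\phi_\ell$ are bounded by $C\beta_\ell$.

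For a heavy letter, we factor out the Poisson characteristic function:
$$
\phi_\ell=\exp\big\{\lambda(e^{i\omega}-1-i\omega)-it\mathrm Ef_\ell\big\}(1+\epsilon_\ell),\qquad
\epsilon_\ell=\sum_{j=k-1}^{k+1}q_j(\lambda e^{i\omega})\big(e^{itf_\ell(j)}-1\big).
$$
The derivatives of $\omega$ are bounded by $\eta=n^{-1/2}+|\gamma|/v$. By (4) and Lemma 1, $\eta\le CL\le1/2$ and $\eta^2H\le C$. The exponents therefore contribute at most $H\eta^3\le CL$ to each third derivative.

For small $c_2$ we have $|\omega|\le\eta Q\le\sqrt\eta$, and so $|q_j(\lambda e^{i\omega})|\le e^{\lambda\eta/2}q_j(\lambda)$. By (A1), these three weights sum to at most $e^{-\lambda/4}$. In particular, $|\epsilon_\ell|\le1/2$. Set
$$
\beta_\ell=e^{\lambda\eta/2}\sum_{j=k-1}^{k+1}q_j(\lambda)\big(|f_\ell(j)|/v+\lambda\eta\big)^3 .
$$
For $d\le3$ we have $|\partial_\omega^dq_j(\lambda e^{i\omega})|\le C\lambda^d|q_j(\lambda e^{i\omega})|$. Hölder's inequality then bounds the derivatives of $\epsilon_\ell$ of order $d=1,2,3$ by $C\beta_\ell^{d/3}$. Hence the third derivatives of $\log(1+\epsilon_\ell)$ are bounded by $C\beta_\ell$.

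If $\lambda\eta\le1$, then $e^{\lambda\eta/2}\le2$. Otherwise $|f_\ell(j)|/v\le1\le\lambda\eta$. In both cases
$$
\beta_\ell\le C\mathrm E|f_\ell|^3/v^3+C\eta^3\lambda^3e^{-\lambda/4}.
$$
The sum over heavy letters is at most $CL+C\eta^3H\le CL$, as claimed. These summable bounds also justify termwise differentiation.

The Taylor polynomial of degree two of $\log\Psi$ at the origin is $-(\tau^2t^2+n\theta^2)/2$. Expanding the derivative in $t$ and then integrating in $t$ gives
$$
|\log\Psi(t,\theta)-\log\Psi(0,\theta)+\tau^2t^2/2|\le CLv|t|Q^2\le C.
$$
Since $|\Psi(0,\theta)|=e^{-n(1-\cos\theta)}$, the result follows by exponentiating. ∎

*Completion of the proof.* Apply (9) at $t$ and at $0$, and use Lemma 4 where $Q\le c_2L^{-1/3}$. Elsewhere, use Lemma 3 for both $\Psi(t,\theta)$ and $\Psi(0,\theta)$. In that outer region, the range $|\theta|\le k^{-1/2}$ contributes at most $CL^2e^{-cv^2t^2}$, because $Q>c_2L^{-1/3}$. So does the range $|\theta|>k^{-1/2}$, because (4) gives $\sqrt ne^{-cn/k}\le C/n\le CL^2$. Thus
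$$
|\chi(t)-e^{-\tau^2t^2/2}|\le C(Lv|t|+L^2)e^{-cv^2t^2}\qquad\text{for }v|t|\le c_1/L .
$$
For $v|t|\le L$ we use instead the bound $Cv|t|$, which follows from Lemma 2. Now (A4) gives, uniformly in $a$ and $b$,
$$
\sup_x|\mathrm P(G_{a,b}\le x)-\Phi(x/\tau)|\le CL. \tag{12}
$$

It remains to studentize. By (5) and Lemma 2, $\mathrm E\bar N_k^2+\mathrm E\bar N_{k+1}^2\le Cv^2$. By (6) and Chebyshev's inequality, the event
$$
\mathcal E=\{R=0,\ |\bar N_k|\le v^{3/2},\ |\bar N_{k+1}|\le v^{3/2}\}
$$
has probability at least $1-CL$. We have $\hat v^2-v^2=D-\bar N_k^2/n$, where
$$
D=(1-2\mu_k/n)\bar N_k+\tfrac{k+1}k\bar N_{k+1}.
$$
On $\mathcal E$, it follows from $v^2\le n$ that $\hat v=v+D/(2v)+O(1)$. In particular,
$$
\mathrm P\big(|\hat v/v-1|>Cv^{-1/2}\big)\le CL. \tag{13}
$$

For $|x|\le v/20$, take $a=-x(1-2\mu_k/n)/(2v)$ and $b=-x(k+1)/(2kv)$. On $\mathcal E$,
$$
W-x\hat v=G_{a,b}-xv+O(vL+|x|).
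$$
By (12), $\mathrm P(Z\le x)$ lies, up to an error $CL$, between the two values $\Phi\big((xv\pm C(vL+|x|))/\tau\big)$. Lemma 1 gives $\tau/v=1+O(L+|x|/v)$ and $\tau/v\in[1/2,2]$. Each of the two values therefore differs from $\Phi(x)$ by at most
$$
CL+C|x|(L+|x|/v)e^{-cx^2}\le CL.
$$
Monotonicity extends the bound to $|x|>v/20$. ∎

### B.2 Proof of Proposition 2

Define $v(u)$ for real $u>0$ by replacing $n$ with $u$ in $v_{r,n}$. Put
$$
\bar L(u)=\frac1{v(u)}+\frac{\mu_{k+2}(u)}{v(u)^3}.
$$
Since $\lambda q_{k+1}(\lambda)=(k+2)q_{k+2}(\lambda)$, we have $L_{r,n}\le3\bar L(n)$.

**Lemma 5.** *1. We have $u(v^2)'\le3kv^2-k\mu_{k+2}$.*

*2. For $V>0$, let $h=\min\{1/v,1/V\}$. Then, for almost every $u$,*
$$
\bar L(u)1_{[v(u)>V]}\le4h(u)+\frac{2u}kh'(u). \tag{14}
$$

*3. There is an absolute $c_3\in(0,1)$ such that, for $n\ge k$ and $u\in[n,n+1]$, the ratios $v(u)/v(n)$ and $\bar L(u)/\bar L(n)$ lie in $[c_3,1/c_3]$.*

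*Proof.* The standard identity $u\mu_j'=j\mu_j-(j+1)\mu_{j+1}$ gives
$$
u(v^2)'=k\mu_k-(2k-1)\frac{\mu_k^2}u+\frac{k+1}k\Big(1+\frac{2k\mu_k}u\Big)\mu_{k+1}-\frac{(k+1)(k+2)}k\mu_{k+2}.
$$
The first part follows from $2k-1\ge k$ and $k\mu_k\le u$.

Dividing by $kv^3$ gives $\mu_{k+2}/v^3\le3/v+(2u/k)(1/v)'$, which is (14) on $\{v>V\}$. The function $h$ is locally Lipschitz. On $\{v\le V\}$ it attains its maximum, so $h'=0$ almost everywhere on that set. This proves the second part.

For $j\le n+2$ and $u\in[n,n+1]$, termwise comparison gives $e^{-1}\le\mu_j(u)/\mu_j(n)\le e^3$. If $k\ge2$, then $1-\mu_k(u)/u\in[1/2,1]$. If $k=1$, then this factor equals $\sum p_\ell(1-e^{-up_\ell})$, which changes by a factor of at most two on $[n,n+1]$. The third part follows. ∎

Divide (14) by $u$ and integrate. Since $0\le h\le1/V$,
$$
\int_m^{2m}\bar L(u)1_{[v(u)>V]}\frac{\mathrm du}u\le\frac{4\log2+2}V .
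$$
Apply this with $c_3V/2$ in place of $V$, and use the third part of Lemma 5. We obtain
$$
\frac1m\sum_{n=m}^{2m-1}L_{r,n}1_{[v_{r,n}\ge V]}\le\frac CV. \tag{15}
$$
With Proposition 1, this proves the first part.

For the second part, we may assume that $V\ge1$. The event in question implies $|W_{r,n}|>zV$. By Lemma 2, there is an $\epsilon>0$, depending only on $\alpha$, such that its probability is at most $\alpha+C_\alpha/V$ when $v_{r,n}<\epsilon V$. For all other $n$, its probability is at most $\alpha+3\Delta_{r,n}$. Now apply the first part with $\epsilon V$. ∎

### B.3 Proof of Proposition 3

For fixed $\mathcal P$ and $r$, dominated convergence gives $\mu_k(n)/n\to0$ and $\mathrm EN_{k,n}/n\to0$. Hence $kv_{r,n}\sim s_{r,n}$. We also have
$$
(1-N_{k,n}/n)\,\hat s_{r,n}^2\le k^2\hat v_{r,n}^2\le\hat s_{r,n}^2.
$$

Suppose that $s_{r,n}\to\infty$ for almost all $n$. By (15), the Cesàro means of $\min\{1,L_{r,n}\}$ tend to zero. For a bounded nonnegative sequence, this is equivalent to convergence to zero along a set of density one. Along that set, Proposition 1 and (13) give
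$$
\zeta_n:=\Big(\frac{W_{r,n}}{v_{r,n}},\ \frac{\hat s_{r,n}^2}{k^2v_{r,n}^2}\Big)\xrightarrow{d}(N(0,1),1), \tag{16}
$$
and (1) follows.

Conversely, suppose that $s_{r,n}$ is bounded along a subsequence. Since $q_k+q_{k+1}\le2/e$, (A3) gives
$$
\mathrm P(\hat s_{r,n}=0)=\prod_\ell\big(1-q_k(np_\ell)-q_{k+1}(np_\ell)\big)+o(1)\ge e^{-Cs_{r,n}^2}+o(1).
$$
So (1) fails along that subsequence. Thus $s_{r,n}\to\infty$ along any set on which (1) holds, which proves the first part.

For the second part we use the covariance method of Lacey and Philipp (1990). Let $\psi$ be bounded and Lipschitz, and allow constants to depend on $\psi$, $r$, and $\mathcal P$. Discarding finitely many $n$, assume that $v_{r,n}\ge1$, $\mu_k(n)\le n/2$, and $n\ge2k+4$.

Regard $\zeta_n$ as a function of the counts, with $n$ held fixed. Deleting one occurrence of $\ell$ changes it, in squared norm, by at most
$$
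Cv_{r,n}^{-2}\big(\lambda_\ell^21_{[k-1\le y_\ell\le k]}+1_{[k\le y_\ell\le k+2]}\big).
$$
By (A2), $\mathrm P(X_1=\ell,\,y_\ell=i)=(i/n)\mathrm P(y_\ell=i)\le Cq_i(\lambda_\ell)/n$ for $i\le k+2$. Resampling $X_1$ therefore changes $\zeta_n$ in mean square by at most $Cw(n)/n$, where
$$
w=1+\mu_{k+2}/v^2=v\bar L.
$$
Resampling the first $j$ observations makes $\zeta_n$ independent of $\zeta_j$. By (A5),
$$
|\mathrm{Cov}(\psi(\zeta_j),\psi(\zeta_n))|\le C\sqrt{jw(n)/n}\qquad\text{for }j\le n.
$$
Lemma 5 gives $w(u)\le4-(u/k)(\log v^2)'$. Since $v$ is bounded below, comparison with an integral yields
$$
\mathrm{Var}\sum_{n\le m}\frac{\psi(\zeta_n)}n\le C\sum_{n\le m}\frac{w(n)}n\le C\log m .
$$

Apply Chebyshev's inequality and the Borel–Cantelli lemma along $m=\lfloor e^{i^2}\rfloor$, and fill the gaps using the boundedness of $\psi$. This shows that the logarithmic averages of $\psi(\zeta_n)-\mathrm E\psi(\zeta_n)$ tend to zero almost surely.

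A set of natural density one also has logarithmic density one. Taking a countable convergence-determining family of functions $\psi$, we see that the logarithmically weighted empirical law of $\zeta_n$ converges almost surely to the limit in (16). The set $\{(x,y):y\ge0,\ |x|\le z\sqrt y\}$ is a continuity set of this limit and has probability $1-\alpha$. ∎

### B.4 Proof of Proposition 4

Since $\Delta_{r,n}\le1$, we may enlarge $C$ and assume that $\sqrt V\ge400$. Write $v_k=v_{k-1,n}$, and let
$$
\mathcal K=\{k\le n:\ v_k\ge V,\ \mu_{k+2}>v_k^{5/2}\}.
$$
If $v_k\ge V$ and $k\notin\mathcal K$, then $\bar L(n)\le2v_k^{-1/2}$. It therefore suffices to bound $|\mathcal K|$.

The sequence $j!\mu_j$ is a moment sequence, as observed by Harris (1959), and so it is log-convex. Thus $d_j=(j+1)\mu_{j+1}/\mu_j$ is nondecreasing. For $k\in\mathcal K$, the bound $\mu_{k+1}\le v_k^2$ gives
$$
d_{k+1}\ge(k+2)\sqrt{v_k}\ge(k+2)\sqrt V. \tag{17}
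$$

For an upper bound, split the letters at $\Lambda=100k+2\log n$. By (A1),
$$
(k+2)\mu_{k+2}=\sum_\ell\lambda_\ell q_{k+1}(\lambda_\ell)\le\Lambda\mu_{k+1}+1 .
$$
The left side is at least two, so $d_{k+1}\le200k+4\log n$. By (17), $200k\le d_{k+1}/2$. Hence $d_{k+1}\le8\log n$ for all $k\in\mathcal K$.

We claim that $d_{k'+1}\ge V^{1/4}d_{k+1}$ whenever $k,k'\in\mathcal K$ and $k'\ge k+9$. Put $x=d_{k+1}/(k'+2)$. If $x\le V^{1/4}$, the claim follows from (17) at $k'$. Suppose that $x>V^{1/4}$. Monotonicity of $d_j$ gives $\mu_{j+1}/\mu_j\ge x$ for $k+2\le j\le k'$. Since $\mu_{k+2}\ge1$, we get $v_{k'}^2\ge\mu_{k'+1}\ge x^8$. Now (17) gives $d_{k'+1}\ge(k'+2)x^2=xd_{k+1}$, which proves the claim.

If $|\mathcal K|\ge9i+1$, then applying the claim to every ninth element gives $V^{(i+2)/4}\le8\log n$. Therefore $|\mathcal K|\le36\log(8\log n)/\log V$. ∎

### B.5 Proof of Proposition 5

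We use blocks of equally likely letters, as do Zhang and Zhang (2009) and Barbour and Gnedin (2009). Here $\alpha=0.05$.

**Lemma 6.** *There is an absolute $M_0\ge100$ with the following property. Suppose that a block of $K$ letters has $np_\ell=Mk$ with $M\ge M_0$, that its total probability is at most $1/M_0$, and that*
$$
\vartheta:=Kq_{k-1}(Mk)\in[1/8,1/7].
$$
*Suppose also that the expected number of other letters appearing $k$ or $k+1$ times is at most $M/M_0$. Then $v_{r,n}\ge M/3$ and, with probability greater than $0.1$,*
$$
\hat s_{r,n}\ge Mk/3\qquad\text{and}\qquad n(\pi_{r,n}-T_{r,n})>z\hat s_{r,n}+Mk/20 .
$$

*Proof.* By (A3), probabilities concerning the block may be computed in the Poisson model, with error at most $1/M_0$. In that model, the numbers of block letters appearing $k$ and $k+1$ times have means $\vartheta M$ and $\vartheta M^2k/(k+1)$. In particular, $v_{r,n}^2\ge\vartheta M^2$.

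The variances of these two numbers are at most their means. Apply Chebyshev's inequality to them, and Markov's inequality to the other letters. With probability tending to one as $M_0\to\infty$, uniformly in the other parameters,
$$
N_{k,n}\le0.15M\qquad\text{and}\qquad M^2/9\le\hat s_{r,n}^2/k^2\le0.15M^2 .
$$
With probability at least $1-e^{-1/8}-1/M_0>0.117-1/M_0$, some block letter appears exactly $k-1$ times. When both events occur, $n(\pi_{r,n}-T_{r,n})\ge0.85Mk$, while $z\hat s_{r,n}<0.76Mk$. ∎

In each construction below, all unassigned probability goes to one extra letter. Suitable integers $K$ exist because $q_{k-1}(Mk)\le e^{-50}$. They satisfy $K\le e^{Mk}$ because $q_{k-1}(Mk)\ge q_0(Mk)$.

*Part 1.* Let $\lambda_0=k\max\{M_0,3V\}$. Take $K$ letters of probability $\lambda_0/m$, where $Kq_{k-1}(\lambda_0)\in[0.14,1/7]$. On $[\lambda_0,\lambda_0+0.1]$, the function $q_{k-1}$ decreases by a factor of at most $e^{0.1}$, and $0.14e^{-0.1}>1/8$. For large $m$, Lemma 6 therefore applies whenever
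$$
m\le n\le m\Big(1+\frac1{10\lambda_0}\Big). \tag{18}
$$

*Part 2.* Let $M=\lceil C_2V\rceil$ for a large absolute $C_2$. Put $k_i=(10M)^i$ and $\lambda^{(i)}=Mk_i$ for $1\le i\le I$, where $I$ is the largest index with $\lambda^{(I)}\le\frac14\log n$. For large $n$, we have $I\ge c\log\log n/\log V$.

Block $i$ has $K_i$ letters of probability $\lambda^{(i)}/n$, where $K_iq_{k_i-1}(\lambda^{(i)})\in[1/8,1/7]$. Since $K_i\le n^{1/4}$, the total probability of the blocks tends to zero. For $j\in\{k_i,k_i+1\}$,
$$
K_{i'}q_j(\lambda^{(i')})\le
\begin{cases}
M^{-(k_{i'}-1-j)},& i'>i,\\
(e\lambda^{(i')}/j)^j\le(e/10)^{k_i},& i'<i.
\end{cases}
$$
The first bound uses $q_{l-1}(\lambda)/q_l(\lambda)=l/\lambda$, and the second uses $K_{i'}\le e^{\lambda^{(i')}}$. By (A2), the expected number of letters outside block $i$ that appear $k_i$ or $k_i+1$ times is at most an absolute constant. For large $C_2$, Lemma 6 thus applies at every order $r=k_i-1$.

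*Part 3.* Begin with $\lceil\sqrt j\rceil$ letters of probability $2^{-j}$ for each $j\ge10$. Their contributions to $\mu_k(n)$ and $\mu_{k+1}(n)$ are of exact order $\sqrt{\log n}$, as is seen by summing around $j=\log_2n$. Hence $s_{r,n}\to\infty$.

For all large $i$, put $n_i=2^{2^i}$ and $\lambda^{(i)}=\frac14\log n_i$. Add $K_i$ letters of probability $\lambda^{(i)}/n_i$, where $K_iq_{k-1}(\lambda^{(i)})\in[1/8,1/7]$. This block has total probability at most $n_i^{-3/4}\log n_i$.

Consider the sample size $n_i$. The expected number of observations from later blocks tends to zero. The earlier blocks contain at most $n_i$ letters, each with $n_ip_\ell\ge\sqrt{n_i}$, so their contribution is negligible by (A1) and (A2). The expected number of letters outside block $i$ that appear $k$ or $k+1$ times is therefore $O(\sqrt{\log n_i})$.

Lemma 6 applies for large $i$ with $M=\lambda^{(i)}/k$. On the event that it describes, $\hat s_{r,n_i}$ eventually exceeds any fixed threshold, so the Heuristic CI also misses. ∎

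### B.6 Proof of Proposition 6

In the first part, constants may depend on $\alpha$. Let $B=C_\alpha(1+\kappa/k)$ and
$$
e_n=\mathrm P(|W_{r,n}|>z\hat v_{r,n}+B).
$$
We must show that $\mathrm Ee_\nu\le\alpha$.

By Lemma 2, there is an $\epsilon>0$ such that $e_n\le\alpha/2$ whenever $v(n)\le\epsilon B$, provided that $C_\alpha$ is large. If $v(n)>\epsilon B$, then Proposition 1 and (13) give
$$
e_n\le\mathrm P\Big(|Z_{r,n}|>z+\frac B{2v(n)}\Big)+\mathrm P\big(\hat v_{r,n}>2v(n)\big)\le\alpha-\frac{cB}{v(n)}+CL_{r,n}.
$$
Here we used that the normal density is bounded below on $[z,z+1/(2\epsilon)]$. The bound $\mathrm P(\hat v_{r,n}>2v(n))\le CL_{r,n}$ is trivial when $L_{r,n}$ is not small. Combining the two cases,
$$
e_n\le\alpha-c\min\{B/v(n),1/\epsilon\}+C\bar L(n)1_{[v(n)>\epsilon B]} .
$$

Now apply Lemma 5 with $V=c_3\epsilon B$. For almost every $u\ge m$,
$$
e_{\lfloor u\rfloor}\le\alpha-cBh(u)+C\Big(4h(u)+\frac{2u}kh'(u)\Big), \tag{19}
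$$
where $c$ and $C$ do not depend on $B$.

The variable $mU^{-1/\kappa}$ has density $\kappa m^\kappa u^{-\kappa-1}$ on $(m,\infty)$. Let $\bar h$ be the mean of $h$ under this density. Since $h$ is bounded, integration by parts gives
$$
\int_m^\infty uh'(u)\,\kappa m^\kappa u^{-\kappa-1}\,\mathrm du=\kappa\bar h-\kappa h(m)\le\kappa\bar h .
$$
Integrating (19), we conclude that
$$
\mathrm Ee_\nu\le\alpha-\big(cB-C(4+2\kappa/k)\big)\bar h\le\alpha
$$
once $C_\alpha$ is large enough. This proves the first part.

For the second part, suppose that $\kappa\ge20M_0k$. Use the construction in Part 1 of Proposition 5 with $\lambda_0=\kappa/20$. The sample size $\nu$ satisfies (18) with probability at least $1-(1+2/\kappa)^{-\kappa}\ge2/3$. At each such size, Lemma 6 shows that the interval with correction $\lambda_0/20=\kappa/400$ misses with probability greater than $0.1$. The overall probability of a miss therefore exceeds $0.05$. ∎
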